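# STOCHASTIC SEARCH FOR THE MAXIMUM OF A FUNCTION WHEN POINTS CAN BE EXCLUDED

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $f$ be a real function on a set $D$ of $N$ points. Let $M$ be its largest value and $K$ the set of the $\nu$ points at which $M$ is attained. A *search* is a sequence $X_1,X_2,\dots$ of random points of $D$, at each of which $f$ is evaluated. We write $S_k=\{X_1,\dots,X_k\}$, and $\mathcal H_k$ for the $\sigma$-field of all that has happened through stage $k$.

We use the information scheme of Barankin [1]. After stage $k$ the searcher holds a number $T_k$, with $\max_{i\le k}f(X_i)\le T_k\le M$, and a set $U_k$ of *candidates*, outside which $f\le T_k$ is known to hold. The numbers $T_k$ are nondecreasing from $T_0=-\infty$, and the sets $U_k$ are nonincreasing from $U_0=D$. Let $\tau\le\infty$ be the first $k$ with $T_k=M$. The only condition on the sampling is

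$$P\{X_k\in B\mid\mathcal H_{k-1}\}\ge c_k|B|\qquad\text{for all }B\subseteq U_{k-1},\tag{1.1}$$

where $c_k\ge0$ may depend on the past. The remaining probability may be placed in any way. Put

$$\gamma_k=c_k|U_{k-1}|,\qquad \Gamma_s=\sum_{k\le s}\gamma_k,\qquad C_s=\sum_{k\le s}c_k .\tag{1.2}$$

We call $\Gamma_s$ the *effort*. It is the total probability committed by (1.1). The *uniform search* draws $X_k$ uniformly from $U_{k-1}$, and has $\Gamma_s=s$ while candidates remain.

Barankin's Theorem 1 treats nonrandom $c_k$. It bounds $P\{T_s<M\}$ by a product of one-stage failure probabilities, and concludes that $T_s\to M$ almost surely if $\sum c_k=\infty$. This argument gives $E\Gamma_\tau\le N/\nu$, which is the cost of blind sampling. In his last section Barankin observes that the side information has contributed nothing to his bounds. He proposes to look for bounds that use it, and to let $c_k$ depend on the number of excluded points. We do both.

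An *exclusion rule* assigns to each finite $S\subseteq D$ a set $A(S)\subseteq D$, with

$$A(\emptyset)=\emptyset,\qquad S\subseteq A(S),\qquad A(S)\subseteq A(S')\ \text{ if }S\subseteq S'.$$

The search *obeys* the rule if $U_k\cap A(S_k)=\emptyset$ for all $k$. It may exclude more than the rule does. A set $S$ is *free* if no $x\in S$ belongs to $A(S\setminus\{x\})$. The *dimension* of the rule is the largest size of a free set.

Knowledge that $f$ belongs to a class $\mathcal F$ always supplies a rule:

$$A_f(S)=\{x:\ g(x)\le\max\nolimits_S f\ \text{ for every }g\in\mathcal F\text{ that agrees with }f\text{ on }S\}.\tag{1.3}$$

The dimension of $\mathcal F$ is the largest dimension of the rules $A_f$, $f\in\mathcal F$.

We shall prove that every search which satisfies (1.1) and obeys a rule of dimension at most $d$ has

$$E\Gamma_\tau\le 4e\,d\ln\Big(1+\frac N{d\nu}\Big)+2 .\tag{1.4}$$

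We also prove a corresponding tail bound. For $\nu\le N/2$ the order of these bounds cannot be improved in the worst case. There is a gain when $d$ is small compared with $N/\nu$, and for bounded $d$ the cost $N/\nu$ is replaced by its logarithm. Without side information $d=N$, and (1.4) has the same order as Barankin's bound.

Later general convergence theorems for random search rest on the same product as Barankin's; see [2, 3]. Faster rates are known in special cases. A logarithmic bound holds for pure adaptive search, in which the candidates are exactly the improving points [4]. For Lipschitz exclusion there are fast rates under a growth condition on $f$ [5]. For exclusion by comparisons, the RankOpt method of [6] was shown to lie between blind sampling and pure adaptive search.

The closest work is that of Kane, Lovett, Moran and Zhang [7] on classification. Our dimension is, up to a shift by one, their *inference dimension*, which extends the star number of [8]. They obtain a bound of $O(d\log N)$ sampled points for an algorithm that holds the candidate set fixed while it draws a batch of independent points; see also [9]. The existence of some method of this order is therefore theirs in substance. What is new here is that the bound holds for every search satisfying (1.1), together with its exact order in $\nu$ and in the error probability.

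When the candidates are revised at every stage, the usual tool is backward analysis [10]. It requires that excluded points have nothing to teach, that is, $A(S\cup\{x\})=A(S)$ for $x\in A(S)$. This generally fails in maximization, since the value at a point known to be inferior may still be informative.

The failure can matter greatly. Suppose that $\nu=1$ and that $B$ is a half of $D$ not containing the maximizer. Let one point of $B$ exclude $B$, let two points of $B$ exclude everything but the maximizer, and let other points exclude only themselves. Independent draws from $D$ isolate the maximizer in a bounded expected number of stages. The uniform search never sees a second point of $B$, and needs of the order of $N$ stages. Thus we cannot argue by comparison with independent sampling. We use instead a supermartingale that counts the possible continuations of the search.

Theorem 1, which closes section 2, contains the upper bounds. Theorem 2, which closes section 3, contains the lower bounds. In section 4 we consider RankOpt with polynomial rankings of fixed degree on a convex body. There we improve the bound on the volume of points better than the best one found from order $1/s$ to $e^{-a\sqrt s}$.

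## 2. SUFFICIENT CONDITIONS FOR RAPID CONVERGENCE TO $M$

Throughout this section the search satisfies (1.1) and obeys a rule $A$ of dimension at most $d$. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ has supremum at least $e^t$ with probability at most $e^{-t}$.

We begin with the classical part of the argument. Suppose constants $q_k\le 1$ satisfy $P\{X_k\in K\mid\mathcal H_{k-1}\}\ge q_k$ on the event $\{T_{k-1}<M\}$. Successive conditioning gives

$$P\{T_s=M\}\ge1-\prod_{k\le s}(1-q_k).\tag{2.1}$$

On that event $K\subseteq U_{k-1}$, so we may take $q_k=\nu c_k$ when $c_k$ is nonrandom. We may take $q_k=b_k$ when some maximizer always receives probability at least $b_k$. These choices yield the three inequalities of Barankin's theorem.

For random $c_k$, the inclusion $K\subseteq U_{k-1}$ shows that $\mathbf 1\{T_k<M\}e^{\nu C_k}$ is a supermartingale. It also shows that $P\{\tau=k\}\ge E[\nu c_k\mathbf 1\{\tau\ge k\}]$. Hence

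$$P\{T_s<M\text{ and }\nu C_s\ge t\text{ for some }s\}\le e^{-t},\qquad \nu\,EC_\tau\le1 .\tag{2.2}$$

It remains to find how much effort is needed to make $C_s$ large. The trivial relation is $\Gamma_s\le NC_s$, and we shall replace it by a logarithmic one. From here through (2.9), $|\cdot|$ may be any finite measure on $D$ of total mass $N$, provided the rule and the sets $U_k$ are jointly measurable. In the finite case the integrals are sums.

Call a sequence $(y_1,\dots,y_m)$ a *continuation* of $S$ in $U$ if

$$y_i\in U\setminus A(S\cup\{y_1,\dots,y_{i-1}\}),\qquad i=1,\dots,m .$$

Let $L_m(S,U)$ be the number, or product measure, of these sequences, with $L_0=1$. We claim that

$$L_m(S,U)\le\frac{(d|U|)^m}{m!}.\tag{2.3}$$

For a finite set $Y$, let $Y^*$ consist of the $y\in Y$ with $y\notin A(Y\setminus\{y\})$. By monotonicity $Y^*$ is free, so it has at most $d$ points. A continuation has distinct terms, and $y_i\in\{y_1,\dots,y_i\}^*$ for each $i$. Choosing the terms from last to first, we see that at most $d^m$ of the $m!$ orderings of any $m$ points are continuations. Averaging over permutations of the coordinates proves (2.3). This is the symmetry used in [7, 10], applied to all the terms in turn.

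For $u>0$ define

$$Z_u(S,U)=\sum_{m\ge0}u^mL_m(S,U),\qquad\text{so that}\qquad 1\le Z_u(S,U)\le e^{ud|U|}.\tag{2.4}$$

This quantity does not increase when $S$ grows or $U$ shrinks. If $U\cap A(S)=\emptyset$, classifying the continuations by their first term gives

$$Z_u(S,U)=1+u\int_U Z_u(S\cup\{x\},U)\,dx .\tag{2.5}$$

Write $Z_k(u)=Z_u(S_k,U_k)$, and put

$$\psi(x)=Z_{k-1}(u)-Z_u(S_{k-1}\cup\{x\},U_{k-1}).$$

Then $Z_{k-1}(u)-Z_k(u)\ge\psi(X_k)$. Moreover $\psi\ge0$ on all of $D$, so the probability not governed by (1.1) can do no harm. By (1.1) and (2.5),

$$E[\psi(X_k)\mid\mathcal H_{k-1}]\ge c_k\int_{U_{k-1}}\psi(x)\,dx=\gamma_kZ_{k-1}(u)-\frac{c_k}{u}\big(Z_{k-1}(u)-1\big).$$

If $u|U_{k-1}|\ge2$, then $c_k/u\le\gamma_k/2$. For any such $u$ determined by $\mathcal H_{k-1}$, it follows that

$$E[Z_k(u)\mid\mathcal H_{k-1}]\le e^{-\gamma_k/2}Z_{k-1}(u).\tag{2.6}$$

The parameter $u$ must be raised as the candidate set shrinks. Let $j_k\ge0$ be the integer with

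$$Ne^{-j_k-1}<|U_{k-1}|\le Ne^{-j_k},$$

and let $u_k=2e^{j_k+1}/N$. The sequence $j_k$ is nondecreasing, $j_1=0$, and $2<u_k|U_{k-1}|\le2e$. In particular $Z_{k-1}(u_k)\le e^{2ed}$. Set $W_0=1$ and

$$W_k=\exp\{\tfrac12\Gamma_k-2ed(j_k+1)\}\,Z_k(u_k),$$

with $W_k=0$ if $|U_{k-1}|=0$. When $|U_{k-1}|>0$, (2.6) gives

$$E[W_k\mid\mathcal H_{k-1}]\le\exp\{\tfrac12\Gamma_{k-1}-2ed(j_k+1)\}\,Z_{k-1}(u_k).$$

For $k=1$ the right side is at most $1$. For $k\ge2$ and $j_k=j_{k-1}$ it equals $W_{k-1}$. For $j_k>j_{k-1}$ it is at most $\exp\{\frac12\Gamma_{k-1}-2edj_k\}$, and this is at most $W_{k-1}$ because $Z\ge1$. Thus $W_k$ is a supermartingale.

Put $\xi=\ln\sup_kW_k\ge0$. Then $P\{\xi\ge t\}\le e^{-t}$, and so $E\xi\le1$. Using $Z\ge1$ again, we have, simultaneously for all integers $j\ge0$,

$$\Gamma_k\le4edj+2\xi\qquad\text{whenever }|U_{k-1}|>Ne^{-j}.\tag{2.7}$$

The stages described in (2.7) form an initial segment, and every later stage has $\gamma_k\le Ne^{-j}c_k$. Therefore $\Gamma_s\le4edj+Ne^{-j}C_s+2\xi$ for all $s$ and $j$.

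To choose $j$ we use the inequality

$$\min_{j=0,1,\dots}\big(4ej+\tfrac32ye^{-j}\big)\le4e\ln(1+y),\qquad y\ge0 .\tag{2.8}$$

To prove it, take the least $j$ for which $z=ye^{-j}\le e^3$, and note that $4e\cdot3/e^3>3/2$. If $j=0$, concavity gives $\ln(1+y)\ge3y/e^3$, which suffices. If $j\ge1$, then $e^2<z\le e^3$, so $\ln z\ge3z/e^3$. Hence $\frac32z\le4e\ln z=4e(\ln y-j)$, which also suffices.

Taking $y=NC_s/d$, we obtain the relation we sought:

$$\Gamma_s\le4ed\ln\Big(1+\frac{NC_s}d\Big)+2\xi\qquad\text{for all }s.\tag{2.9}$$

We now return to finite $D$. Put $s=\tau$ in (2.9), passing to the limit if $\tau=\infty$. Jensen's inequality and (2.2) then give (1.4).

The effort of the entire search can be bounded as well. With conditional probability at least $\gamma_k$, the point $X_k$ is a candidate and is then removed. So $2^{|U_k|}e^{\Gamma_k/2}$ is a supermartingale. Let $j$ attain the minimum in (2.8) for $y=N/d$, and let $\sigma\le\infty$ be the first $k\ge0$ with $|U_k|\le Ne^{-j}$.

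By (2.7), $\Gamma_\sigma\le4edj+2\xi$. By Ville's inequality applied from time $\sigma$, the effort after $\sigma$ exceeds $(2\ln2)Ne^{-j}+2t$ with probability at most $e^{-t}$. Since $2\ln2<3/2$,

$$P\{\Gamma_\infty>4ed\ln(1+N/d)+4t\}\le2e^{-t}.\tag{2.10}$$

Finally define

$$\Lambda(t)=d\ln\Big(1+\frac Nd\min\Big(1,\frac t\nu\Big)\Big).$$

Using (2.2) and (2.9) when $t\le\nu$, and (2.10) when $t>\nu$, we find

$$P\{T_s<M\text{ and }\Gamma_s>4e\Lambda(t)+4t\text{ for some }s\}\le2e^{-t}.\tag{2.11}$$

We have proved the following.

**THEOREM 1.** *Let a search on a set of $N$ points satisfy (1.1) and obey an exclusion rule of dimension at most $d$. Let $t>0$.*

*(a) The bound (2.1) holds under the condition stated with it. Almost surely on the event $\sum c_k=\infty$, we have $T_s=M$ for all large $s$.*

*(b) With probability at least $1-e^{-t}$,*

$$\Gamma_s\le4ed\ln(1+NC_s/d)+2t\qquad\text{for all }s.$$

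*Subject to measurability, this part holds on any measure space of finite total mass $N$.*

*(c) The effort needed to reach $M$ satisfies the tail bound (2.11), and*

$$E\Gamma_\tau\le\min\Big\{\frac N\nu,\ 4ed\ln\Big(1+\frac N{d\nu}\Big)+2\Big\}.$$

*(d) The total effort satisfies (2.10).*

For example, suppose $\gamma_k\ge\gamma>0$ while candidates remain. Then $P\{T_s=M\}\ge1-2e^{-t}$ as soon as $\gamma s>4e\Lambda(t)+4t$. Part (d) then bounds the time until no candidate is left, at which point the searcher knows that $T_s=M$. These conditions are feasible in Barankin's sense, since the searcher needs to know neither $d$ nor $\nu$.

## 3. NECESSARY CONDITIONS FOR RAPID CONVERGENCE TO $M$

In this section a search is any randomized method that uses only the class $\mathcal F$ and the values observed, and whose $T_k$ is valid for every member of $\mathcal F$. It need not satisfy (1.1).

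Let $1\le d\le N$ and $1\le\nu\le N/2$. We construct a class in which $d$ values are needed to learn anything about the better points. The device is Shamir's secret sharing [11].

Take a finite field $\mathbb F$ with more than $2^N$ elements. Label the points of $D$ by distinct nonzero elements, and the subsets of $D$ by distinct elements. Choose a bijection $\pi:D\to\{1,\dots,N\}$, called the rank, and let $D_r=\{x:\pi(x)\le r\}$. For each $r$ choose a polynomial $p_r$ over $\mathbb F$, of degree less than $d$, such that $p_r(0)$ is the label of $D_r$. Off $K=D_\nu$ define

$$f(x)=-\pi(x)+\theta\big((p_r(x))_{r\ge\pi(x)}\big),\tag{3.1}$$

where $\theta$ is a fixed injection of finite lists of field elements into $[0,1)$. On $K$ let $f$ be identically $1$ or identically $2$. Let $\mathcal F$ consist of all functions so obtained.

This class has dimension at most $d$. Indeed, consider $d+1$ points. If one lies in $K$, it excludes all the others. Otherwise let $r$ be the largest rank among the best $d$ of them. Their values determine $r$ and $d$ values of $p_r$, hence $D_r$. They therefore exclude the remaining point.

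Now draw $\pi$ uniformly. Given $\pi$, draw the $p_r$ independently and uniformly subject to their constant terms. Let $f=2$ on $K$. Until a point of $K$ is evaluated, the function with value $1$ on $K$ agrees with all observations, so $T_k\le1<M$.

Fix the internal randomness of the search. Suppose that it has evaluated a set $S$ disjoint from $K$. Let $r$ be the $d$-th smallest rank in $S$, with $r=N$ if $|S|<d$. Besides the values of $f$ on $S$, we reveal to the search the set $D_r$, the ranks off $D_r$, and the polynomials $p_j$ with $j\ge r$. These data determine everything revealed earlier. They also determine $f$ off $D_r$. Evaluations outside $D_r\setminus S$ thus reveal nothing and leave $r$ unchanged, and we do not count them.

The probability of the data is the same for every $\pi$ that agrees with the revealed ranks. Each $p_j$ with $j\ge r$ contributes a factor $|\mathbb F|^{1-d}$. Each $p_j$ with $j<r$ has been seen at no more than $d-1$ nonzero arguments, and those values are independent and uniform whatever $p_j(0)$ may be. Consequently, whichever point of $D_r\setminus S$ is chosen next, its rank is uniform among the unused ranks not exceeding $r$.

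The counted ranks can therefore be generated as follows. Read a uniformly random permutation of $1,\dots,N$, and *retain* a term if it is among the $d$ smallest read so far. Stop at the first term not exceeding $\nu$. A rejected term exceeds all later values of $r$, so the next retained term is indeed uniform among the unused ranks not exceeding $r$.

Let $m=\lfloor\frac N4\min(1,t/\nu)\rfloor$. The first $m$ terms all exceed $\nu$ with probability

$$\prod_{i=0}^{\nu-1}\Big(1-\frac m{N-i}\Big)\ge\Big(1-\frac{2m}N\Big)^\nu\ge e^{-4m\nu/N}\ge e^{-t}.\tag{3.2}$$

Given this event, their relative order is uniform. The number $R$ retained among them is thus a sum of independent indicators with means $\min(1,d/i)$, $i\le m$. Its mean $\rho$ satisfies

$$\rho\ge\sum_{i=1}^m\frac d{d+i-1}\ge d\ln(1+m/d).$$

If $m\ge1$, the first indicator is constant, so the variance is at most $\rho-1\le\rho^2/4$. The one-sided Chebyshev inequality then gives $R\ge\rho/2$ with conditional probability at least $1/2$. For $m=0$ this is trivial. Hence, with probability at least $e^{-t}/2$,

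$$\tau\ge R+1>\frac d2\ln\Big(1+\frac{m+1}d\Big)\ge\frac{\Lambda(t)}8 .\tag{3.3}$$

The last step uses $\ln(1+y/4)\ge\frac14\ln(1+y)$. Since this probability bound holds on average over $f$, it holds for some $f\in\mathcal F$.

The term of order $t$ in (2.11) is also needed. Take any $f$ with $\nu\le N/2$, and let $T_k$ be the best value observed. Draw $X_1$ uniformly. At each later stage, draw a uniform candidate with probability $1/2$, and otherwise repeat $X_1$. With probability at least $2^{-s}$ we then have $T_s<M$ while $\Gamma_s=(s+1)/2$.

Lastly, the dimension is an obstruction in every class. The argument follows the lower bounds of [7, 8]. Let $Q(\mathcal F)$ be the largest, over nonempty $D'\subseteq D$, of the minimax expected number of stages that a search confined to $D'$ needs to evaluate a maximizer of $f$ on $D'$.

Let $D'$ be a free set of size $d$ for $A_f$. For each $x\in D'$, (1.3) provides $g_x\in\mathcal F$ that equals $f$ on $D'\setminus\{x\}$ and has $x$ as its only maximizer on $D'$. A search behaves on $g_x$ as it does on $f$ until it evaluates $x$. Averaging over $x$ gives $Q(\mathcal F)\ge(d+1)/2$. In the other direction, restriction to a subset does not raise the dimension, so Theorem 1 applies to the uniform search on every $D'$.

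**THEOREM 2.** *(a) Let $1\le d\le N$ and $1\le\nu\le N/2$. There is a class of dimension at most $d$, consisting of functions with $\nu$ maximizers on $N$ points, with the following property. For every search and every $t>0$, some member of the class has*

$$P\{\tau>\Lambda(t)/8\}\ge\tfrac12e^{-t}.$$

*In particular, some member has $E\tau\ge\frac d{16e}\ln(1+\frac N{d\nu})$.*

*(b) For $\nu\le N/2$, the term $4t$ in (2.11) cannot be replaced by one that is $o(t)$ as $t\to\infty$.*

*(c) Every class $\mathcal F$ of dimension $d$ on $N$ points satisfies*

$$(d+1)/2\le Q(\mathcal F)\le4ed\ln(1+N/d)+2,$$

*and the uniform search achieves the upper bound.*

Thus, for $\nu\le N/2$ and in the worst case over classes of dimension at most $d$, no method improves on the expected time of the uniform search by more than a constant factor.

## 4. CONCERNING SEARCH BY COMPARISONS

Suppose that $D\subset\mathbb R^n$, and that $f$ is known only to be a strictly increasing function of a nonconstant polynomial of degree at most $\ell$. Up to a constant term, write this polynomial as $\langle w,\phi(x)\rangle$, where $\phi(x)\in\mathbb R^p$ lists the nonconstant monomials of degree at most $\ell$. Let $A(S)$ consist of those $x$ for which

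$$\langle w',\phi(x)\rangle\le\max_{y\in S}\langle w',\phi(y)\rangle\quad\text{for every }w'\text{ that orders }S\text{ as }w\text{ does}.\tag{4.1}$$

This is an exclusion rule, and it is determined by comparisons of the observed values.

Let $x_0,\dots,x_m$ be a free set, listed in order of nonincreasing value. Put $v_i=\phi(x_{i-1})-\phi(x_i)$. Following [7], we observe that

$$v_i\text{ is not of the form }\sum_{j<i}\alpha_jv_j\text{ with all }|\alpha_j|\le1 .\tag{4.2}$$

Otherwise $\phi(x_0)-\phi(x_i)=\sum_{j<i}(1+\alpha_j)v_j$ would have nonnegative coefficients, and $x_0,\dots,x_{i-1}$ would exclude $x_i$.

On the lattice $D=\{0,\dots,r\}^n$, the pigeonhole argument of [7] now applies. By (4.2) the $2^m$ subset sums of the $v_i$ are distinct. Hence $2^m\le(2mr^\ell+1)^p$, and $d=O(p\ln(2pr^\ell))$. By Theorem 1, the uniform search finds the maximum in an expected $O(np\ln(2pr^\ell)\ln(r+1))$ stages. The classical bound is $(r+1)^n/\nu$.

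Now let $D$ be a convex body, with Lebesgue measure normalized so that $N=1$. Let $X_k$ be uniform on $U_{k-1}=D\setminus A(S_{k-1})$, and let $T_k$ be the best value observed. This is RankOpt [6] with polynomial rankings. (RankOpt also admits points that a compatible polynomial ties with the best point. Observed values are almost surely distinct, so the compatible $w'$ form an open set, and this adds only the best point itself.) We measure the error by

$$\varepsilon_s=|\{x:f(x)>T_s\}|.$$

Almost surely $|U_s|\ge\varepsilon_s>0$. The comparison with blind sampling in [6] gives $E\varepsilon_s\le1/(s+1)$.

We have no bound on the dimension of (4.1) on a continuum. In the spirit of [12], we therefore set aside some improbable samples. All constants below depend only on $D$ and $\ell$. Let

$$\Delta(x_0,\dots,x_p)=\det\big(\phi(x_1)-\phi(x_0),\dots,\phi(x_p)-\phi(x_0)\big).$$

This polynomial has degree at most $\ell p$. It does not vanish identically on $D^{p+1}$, because the monomials are linearly independent. Call $S$ *degenerate* if $|\Delta|<\eta$ at some $p+1$ distinct points of $S$, where $\eta>0$ will be chosen below. Define $A'(S)=D$ for degenerate $S$, and $A'(S)=A(S)$ otherwise. This is again an exclusion rule.

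Consider a nondegenerate $A$-free set $x_0,\dots,x_m$, ordered as above, with $m\ge p$. Put $G_i=\sum_{j\le i}v_jv_j^{\mathsf T}$. Then $\det G_p=\Delta(x_0,\dots,x_p)^2\ge\eta^2$. For $i>p$ we have

$$v_i=\sum_{j<i}\alpha_jv_j,\qquad\alpha_j=v_j^{\mathsf T}G_{i-1}^{-1}v_i,\qquad\sum_{j<i}\alpha_j^2=v_i^{\mathsf T}G_{i-1}^{-1}v_i .$$

By (4.2) the last quantity exceeds $1$. Therefore $\det G_i=(1+v_i^{\mathsf T}G_{i-1}^{-1}v_i)\det G_{i-1}\ge2\det G_{i-1}$. If $H$ is the diameter of $\phi(D)$, it follows that

$$2^{m-p}\eta^2\le\det G_m\le(mH^2)^p.\tag{4.3}$$

Removing one point from an $A'$-free set leaves a nondegenerate $A$-free set. So (4.3) shows that $A'$ has dimension $d'=O(\ln(2+1/\eta))$.

Next we bound the chance of degeneracy. We use the inequality of Brudnyi and Ganzburg [13]: if $E$ has relative measure $\mu>0$ in a convex body $V\subset\mathbb R^q$, then every polynomial $g$ of degree at most $\kappa$ satisfies $\sup_V|g|\le(4q/\mu)^\kappa\sup_E|g|$. It shows that $\{|\Delta|<\eta\}$ has measure at most $\beta_1\eta^{1/(\ell p)}$ in $D^{p+1}$, for a constant $\beta_1$.

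Fix $s\ge3$ and $0<\varepsilon<1$. On the event $\{\varepsilon_s>\varepsilon\}$ we have $|U_k|>\varepsilon$ for all $k\le s$. Whenever $|U_{k-1}|>\varepsilon$, the conditional density of $X_k$ is at most $1/\varepsilon$. Successive conditioning and a union bound over sets of $p+1$ indices give

$$P\{\varepsilon_s>\varepsilon,\ S_s\text{ degenerate}\}\le(s/\varepsilon)^{p+1}\beta_1\eta^{1/(\ell p)}.\tag{4.4}$$

Choose $\eta$ so that the right side equals $\varepsilon$. Then $d'=O(\ln(s/\varepsilon))$.

Apply Theorem 1(b) to the same points $X_k$, with the rule $A'$, the candidate sets $D\setminus A'(S_k)$, the numbers $c_k=1/|U_{k-1}|$, and $t=\ln(1/\varepsilon)$. The rule is defined by semialgebraic conditions, so it is measurable. If $\varepsilon_s>\varepsilon$ and $S_s$ is nondegenerate, then $\Gamma_s=s$ and $C_s\le s/\varepsilon$. Outside a further event of probability at most $\varepsilon$, this forces

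$$s\le4ed'\ln(1+s/\varepsilon)+2\ln(1/\varepsilon)\le\beta_2\ln^2(s/\varepsilon)$$

for a constant $\beta_2$. Take $\varepsilon=e^{-a\sqrt s}$ with $a=1/(2\sqrt{\beta_2})$. Then $\beta_2\ln^2(s/\varepsilon)<s$ for all large $s$, and so $P\{\varepsilon_s>\varepsilon\}\le2\varepsilon$.

**THEOREM 3.** *Let $D\subset\mathbb R^n$ be a convex body and let $\ell\ge1$. There are $a>0$ and $s_0$, depending only on $D$ and $\ell$, with the following property. If $f$ is a strictly increasing function of a nonconstant polynomial of degree at most $\ell$, then the uniform search with the rule (4.1) satisfies*

$$P\{\varepsilon_s>e^{-a\sqrt s}\}\le2e^{-a\sqrt s}\qquad\text{for all }s\ge s_0 .$$

No assumption is made on the number of local maxima or on the shape of the level sets. As elsewhere in this paper, $s$ counts evaluations of $f$ and not the work of sampling from $U_k$.

Two questions remain. We do not know the best constant in place of $4e$ in Theorem 1. Nor do we know whether $\sqrt s$ in Theorem 3 can be replaced by $s$, which is the limit set by pure adaptive search [6].
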